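\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Sh}{\hat{\boldsymbol{\Sigma}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\tC}{\mathsf{(C)}}
\newcommand{\tA}{\mathsf{(A)}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\head}[1]{\par\vspace*{2mm}{\it #1}:}
\newcommand{\done}{\hfill$\square$\par\vspace*{2mm}}

\title{\sf A Short Proof of the Monte Carlo Bias Formulas\\
for the Microwave Uncertainty Framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Software that merges repeated measurements must account both for their scatter and for the systematic error they share.
Frey, Jamroz, Koepke, Rezac, and Williams determined the exact bias of two Monte Carlo (MC) constructions that do this in the
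{\sf Combine} module of the Microwave Uncertainty Framework. We give a shorter proof of their result, with no added
hypotheses. The transformed data form a two-way table. Once the table is split into row, column, and interaction terms, every
covariance in the problem can be read off by addition, and one identity gives the bias of both constructions. The bias factor
of the second construction turns out to be the covariance of the interaction term. The sharp bounds on that bias, originally
proved for scalars by a separate argument, then follow at once in every dimension.

\vspace*{2mm}
\noindent
{\bf Keywords}: Monte Carlo sampling, covariance bias, shared systematic error, analysis of variance, Hoeffding decomposition
\end{abstract}

\section{Introduction}

Precision measurements are usually repeated, and the repetitions usually rest on a common calibration. Averaging reduces their
scatter but leaves the calibration error in place. When the two kinds of error pass together through a nonlinear
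transformation, it is not obvious whether a Monte Carlo (MC) procedure counts each of them correctly. This note gives an
elementary way to do the counting for one procedure used in microwave metrology.

The Microwave Uncertainty Framework (MUF) is uncertainty propagation software from the U.S. National Institute of Standards
and Technology. Its {\sf Transform} modules apply simulated systematic errors to measured data, and its {\sf Combine} module
merges the results into one sample of MC replicates. Frey, Jamroz, Koepke, Rezac, and Williams \cite{frey} showed that the
covariance of this sample can have a bias that does not shrink with the number $Q$ of replicates. They also gave an alternative
construction whose bias is proportional to $1/Q$. These two exact formulas, their Propositions 1 and 2, are the main result of
\cite{frey}. A companion paper \cite{jamroz} discusses microwave applications.

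The proof in \cite{frey}, which is the only earlier one we know, uses four lemmas. It computes the covariance and the
cross-covariance of the replicates separately, and then does the same for the first-stage MC means by expanding double sums and
conditioning. A further symmetrization argument finds the sign of the remaining bias in the scalar case. We instead write
everything at the outset as a sum of uncorrelated terms. One lemma, stating that the terms are uncorrelated, and the usual
unbiasedness of the sample covariance are then enough. Both are proved below, and no cited result is assumed.

The decomposition we use is classical. It is the two-variable case of the decomposition of Hoeffding \cite{hoeffding} and of
Efron and Stein \cite{efron}, and the row and column calculations are those for expected mean squares in a crossed random
effects model \cite{cornfield}. Owen \cite{owen} used that model to find the bias of bootstrap variances, and Sun, Apley, and
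Staum \cite{sun} applied analysis of variance to nested simulation. Closest to our argument is Menzel
\cite[Sects.\ 2 and 3]{menzel}, who uses the same decomposition, and the resulting variances of row and column means, to
bootstrap two-way clustered data. Our contribution is to recognize this structure in {\sf Combine}, with the module's added
noise as one more uncorrelated term.

Section 2 describes the setting and obtains the bias of the original construction. Section 3 obtains and bounds the bias of the
alternative, Sect.\ 4 compares the variabilities of the two sample means, and Sect.\ 5 summarizes. Propositions 1--4 are due to
Frey et al.\ and keep their numbering; Proposition 3 is given in a stronger, matrix form. Throughout, functions are measurable,
vectors are real, and $V[\cdot]$ denotes a covariance matrix.

\section{Bias of the original construction}

Let the data vectors $Y_1,\dots,Y_J$ be independent and identically distributed. Let the systematic errors $S_1,\dots,S_Q$ be
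independent and identically distributed with mean $\nu$, and independent of the data. We take $J,Q>1$ so that sample covariances
are defined. {\sf Transform} applies a function $F$ with values in $\mathbb{R}^K$ to produce nominal values and a $J\times Q$
table of MC values,
\[
N_j=F(Y_j,\nu),\qquad F_{jq}=F(Y_j,S_q).
\]
We assume that these have finite second moments. The componentwise form of $F$ adopted in \cite{frey} is not needed. A bar with
a bullet denotes an average over the replaced index, and the sample covariance of vectors $X_1,\dots,X_n$ is
\[
\Sh_{X_i}=\frac{1}{n-1}\sum_{i=1}^n (X_i-\bar X_\bullet)(X_i-\bar X_\bullet)^\sT .
\]

{\sf Combine} forms its replicates by adding noise to the column means of the table:
\begin{equation}
M_q=\bar F_{\bullet q}+e_q,\qquad e_q=\frac{1}{\sqrt J}\,\bL Z_q,\qquad \bL\bL^\sT=\bW .
\label{eq:rep}
\end{equation}
Here $\bW$ is a sample covariance computed from {\sf Transform}'s output, and the factor $\bL$ is computed from $\bW$ (in the MUF,
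by eigendecomposition). The $Z_q$ have mean zero and identity covariance, and they are independent of one another and of the
data and errors.\footnote{In \cite{frey} the $Z_q$ are only said to be independent of the column means and $\bL$. Redrawing them
independently of all the data and errors leaves the joint distribution of the replicates unchanged, so no generality is lost.}
They need not be normal. The design goal is that $\bar M_\bullet$ and $\Sh_{M_q}$ be unbiased for the targets
\[
m=E[\bar F_{\bullet q}]=E[F_{jq}],\qquad \bT=V[\bar F_{\bullet q}] .
\]
The original replicates $M_q^\tC$, called ``current'' in \cite{frey}, use $\bW=\Sh_{N_j}$.

\head{Proposition 1} The original replicates satisfy
\[
E[\bar M_\bullet^\tC]=m,\qquad E[\Sh_{M_q^\tC}]=\bT+\frac1J\Psi ,
\]
where $\Psi=V[F(Y_j,\nu)]-V[E[F_{jq}|Y_j]]$.

\vspace*{2mm}
The sample mean thus meets its goal, while the sample covariance misses by an amount that does not depend on $Q$.
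To prepare for the proof, define row, column, and interaction terms by
\[
a_j=E[F_{jq}|Y_j]-m,\qquad b_q=E[F_{jq}|S_q]-m,
\]
\begin{equation}
F_{jq}=m+a_j+b_q+c_{jq},
\label{eq:split}
\end{equation}
and write $\bA=V[a_j]$, $\bB=V[b_q]$, $\bC=V[c_{jq}]$. These matrices do not depend on $j$ or $q$. The following lemma is
checked in the appendix.

\head{Lemma 1} The vectors $a_j$, $b_q$, $c_{jq}$, $e_q$ ($1\le j\le J$, $1\le q\le Q$) have mean zero and are pairwise
uncorrelated. Also, $V[e_q]=E[\bW]/J$.

\vspace*{2mm}
We use the unbiasedness of the sample covariance in the following form. If $u_1,\dots,u_n$ are uncorrelated with mean zero and
common covariance $\Gamma$, and $X_0$ is any random vector, then
\begin{equation}
X_i=X_0+u_i \quad (i=1,\dots,n) \qquad\text{implies}\qquad E[\Sh_{X_i}]=\Gamma .
\label{eq:bessel}
\end{equation}
Indeed, $X_0$ cancels, leaving $(n-1)\Sh_{X_i}=\sum_i u_iu_i^\sT-n\,\bar u_\bullet\bar u_\bullet^\sT$, whose expectation is
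$n\Gamma-\Gamma$.

\head{Proof of Proposition 1} Averaging (\ref{eq:split}) over $j$ gives
\[
\bar F_{\bullet q}=m+\bar a_\bullet+b_q+\bar c_{\bullet q},\qquad
M_q=(m+\bar a_\bullet)+(b_q+\bar c_{\bullet q}+e_q).
\]
By Lemma 1, $E[\bar M_\bullet]=m$, and the covariances of the terms add. In $M_q$ the first bracket is common to all $q$, and
the second brackets for different $q$ are uncorrelated because they share no term. Hence, using (\ref{eq:bessel}),
\[
\bT=\frac{\bA}{J}+\bB+\frac{\bC}{J},\qquad
E[\Sh_{M_q}]=\bB+\frac{\bC}{J}+\frac{E[\bW]}{J}.
\]
Whatever the choice of $\bW$, therefore,
\begin{equation}
E[\bar M_\bullet]=m,\qquad E[\Sh_{M_q}]-\bT=\frac{E[\bW]-\bA}{J}.
\label{eq:key}
\end{equation}
The $N_j$ are independent and identically distributed, so for $\bW=\Sh_{N_j}$ we have $E[\bW]-\bA=V[N_j]-\bA=\Psi$. \done

\subsection{Examples}

Three error models show that the bias can be zero, positive, or negative. The first two are from \cite{frey}.

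\head{Additive or multiplicative error} If $F(y,s)$ is affine in $s$, then $E[F_{jq}|Y_j]=N_j$, so $\Psi=0$.

\head{Phase error} Let $F(y,s)=\sin(y+s)$, with $Y_j$ uniform on $\{\pm\pi/2\}$ and $S_q$ uniform on $(-\pi,\pi)$.
Then $\bA=\bB=0$, $\bC=1/2$, and $V[N_j]=1$. The bias $1/J$ is 200\% of the target $1/(2J)$.

\head{Quadratic error} Let $F(y,s)=ys^2$, with $V[Y_j]>0$ and $S_q$ uniform on $\{\pm1\}$. Then $N_j=0$ and $F_{jq}=Y_j$.
The bias $-V[Y_j]/J$ is $-100$\% of the target.

\section{Bias of the alternative construction}

Identity (\ref{eq:key}) says that $\bW$ ought to estimate $\bA$, the covariance of the row terms. The alternative replicates
$M_q^\tA$ of Frey et al.\ are given by (\ref{eq:rep}) with $\bW=\Sh_{\bar F_{j\bullet}}$, the sample covariance of the row means.

\head{Proposition 2} The alternative replicates satisfy
\[
E[\bar M_\bullet^\tA]=m,\qquad E[\Sh_{M_q^\tA}]=\bT+\frac{1}{JQ}\Phi ,
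\]
where $\Phi=E[V[F_{jq}|S_q]]-V[E[F_{jq}|Y_j]]$.

\head{Proof} Since $F_{jq}-E[F_{jq}|S_q]=a_j+c_{jq}$, Lemma 1 gives
\begin{equation}
\Phi=V[a_j+c_{jq}]-\bA=\bC .
\label{eq:phi}
\end{equation}
Averaging (\ref{eq:split}) over $q$ gives $\bar F_{j\bullet}=(m+\bar b_\bullet)+(a_j+\bar c_{j\bullet})$, so
$E[\bW]=\bA+\bC/Q$ by Lemma 1 and (\ref{eq:bessel}). Now apply (\ref{eq:key}). \done

Equation (\ref{eq:phi}) also settles the sign and size of the bias. For symmetric matrices, write
$\mathbf{G}\preceq\mathbf{H}$ when $\mathbf{H}-\mathbf{G}$ is positive semidefinite.

\head{Proposition 3} In every dimension $K$,
\[
0\;\preceq\; E[\Sh_{M_q^\tA}]-\bT\;\preceq\;\frac1Q\,\bT .
\]
In particular, for $K=1$ and $\bT>0$ the relative bias lies between $0$ and $1/Q$.

\head{Proof} The bias is $\bC/(JQ)$, and $\bT/Q$ exceeds it by $\bA/(JQ)+\bB/Q$. The matrices $\bA$, $\bB$, $\bC$ are
covariances, hence positive semidefinite. \done

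The proof shows that the lower bound is an equality exactly when $\bC=0$, and the upper bound exactly when $\bA=\bB=0$.
The two examples used in \cite{frey} to show tightness are instances of these conditions.

\head{Additive error} For $F(y,s)=y+s$ we have $c_{jq}=0$, so there is no bias.

\head{Multiplicative error} Let $F(y,s)=ys$, with scalars $Y_j$ and $S_q$ of mean zero and positive variance. Then $a_j=b_q=0$
and $\bC=V[Y_j]V[S_q]>0$, so the relative bias is $1/Q$.

\section{Relative variability of the sample means}

The two values of $E[\bW]$ found above also determine which construction has the less variable sample mean.

\head{Proposition 4} With $\Psi$ and $\Phi$ as in Propositions 1 and 2,
\[
V[\bar M_\bullet^\tC]-V[\bar M_\bullet^\tA]=\frac{1}{JQ}\Psi-\frac{1}{JQ^2}\Phi .
\]

\head{Proof} We have $\bar M_\bullet=\bar F_{\bullet\bullet}+\bar e_\bullet$, so (\ref{eq:split}) and Lemma 1 give
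$V[\bar M_\bullet]=V[\bar F_{\bullet\bullet}]+E[\bW]/(JQ)$. Here $E[\bW]$ is $\bA+\Psi$ for the original construction and
$\bA+\Phi/Q$ for the alternative. Subtracting gives the result. \done

Frey et al.\ go on to compare the variabilities of the two sample variances by approximation and simulation. That comparison
lies outside their propositions, and we do not revisit it.

\section{Summary remarks}

Both bias formulas have the same explanation. The averaged row term $\bar a_\bullet$ contributes $\bA/J$ to the target
covariance, but it is the same in every replicate, so the sample covariance cannot detect it. The noise added by {\sf Combine}
supplies $E[\bW]/J$ in its place. The original construction takes $\bW$ from the nominal values, whose covariance need not be
$\bA$. The alternative takes it from the row means, and overshoots $\bA$ only by the averaged interaction $\bC/Q$.
Identity (\ref{eq:key}) reduces the bias analysis of any other choice of $\bW$ to finding its expectation.

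\section*{Appendix}

{\it Proof of Lemma 1}: All the terms have finite second moments, by Jensen's inequality and
$E\|\bL\|_{\rm F}^2=E[\operatorname{tr}\bW]<\infty$. The inputs $Y_j$, $S_q$, $Z_q$ are independent, so by Fubini's theorem we may
compute an expectation by first averaging over any one input with the others held fixed.

By definition, $a_j$ averages to zero over $Y_j$, as does $b_q$ over $S_q$ and $e_q$ over $Z_q$. The average of
$c_{jq}=F_{jq}-m-a_j-b_q$ over $S_q$ is $(m+a_j)-m-a_j-0=0$, and by symmetry its average over $Y_j$ is also zero.
In particular, every term has mean zero.

Now take two different terms. If one is $e_q$, the other does not involve $Z_q$. Otherwise their sets of inputs are two different
sets of the form $\{Y_j\}$, $\{S_q\}$, or $\{Y_j,S_q\}$, so some input belongs to one set and not the other. In either case,
averaging over that input sends one term to zero while the other stays fixed, so their outer product has expectation zero.

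Finally, averaging $e_qe_q^\sT=\bL Z_qZ_q^\sT\bL^\sT/J$ over $Z_q$ gives $\bW/J$, so $V[e_q]=E[\bW]/J$. \done

\end{document}
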